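\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Counting Down the Age: A Short Proof of the\\
Two-Threshold Theorem for Aging Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smartphone that follows a news feed can let its content age, scan for WiFi, or scan and
fall back on 3G. Altman, El-Azouzi, Menasch\'e and Xu modeled this choice with independent
WiFi contacts, constant prices, a finite maximum age and a non-increasing utility of age.
They showed that a policy with two age thresholds maximizes the average reward, and that the
WiFi-only phase can be dropped when 3G is cheap. We give a short, self-contained proof of
their full statement. We guess the loss caused by holding the oldest possible message and
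compute the losses at all younger ages from it. The resulting sequence is monotone for every
guess, and the intermediate value theorem supplies a correct guess. The proof uses no value
iteration, no discounting and no existence theorem for Markov decision processes. It also
gives an explicit price above which 3G is not needed.
\end{abstract}

\section{Introduction}

Keeping the content on a mobile device fresh takes energy and money. WiFi is cheap but is
often out of reach, whereas a cellular link is dependable but is billed. An \emph{aging
control policy} chooses between these links, or neither, according to the age of the stored
message.

Altman \emph{et al.}~\cite{altman} cast this choice as a Markov decision process (MDP). Their
main result~\cite[Proposition~3.1]{altman} is that some optimal policy stays inactive at small
ages, tries WiFi alone at intermediate ages, and allows 3G at large ages. Their proof is a
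long case analysis. \emph{Our goal is to prove the same result from first principles in about
one page.} Two questions have to be settled:
\begin{enumerate}
\item why do the optimality conditions have a solution?
\item why is that solution monotone in the age?
\end{enumerate}
A single construction answers both. Our contributions are as follows.

\textbf{Elementary proof: } We build a monotone solution by a backward recursion with one free
parameter, which is fixed by two sign checks. One argument covers cheap 3G, expensive 3G and
no 3G, with no uniqueness assumption. One-parameter recursions are a classical tool in
queueing control (see~\S\ref{related}); what we add is a choice of parameter that removes all
case distinctions from the construction in this model.

\textbf{Explicit price bound: } The limit of infinite 3G price in~\cite[Proposition~3.1]{altman}
is replaced by a finite bound, which comes out of the same construction.

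In~\S\ref{why} we compare the available proofs. We state the model and the result
in~\S\ref{model} and derive the result in~\S\ref{analysis}, from two propositions proved in
Appendix~\ref{proofs}. Assumptions are discussed in~\S\ref{limits} and earlier work
in~\S\ref{related}, and \S\ref{conclusion} concludes.

\section{Why Another Proof?}\label{why}

Thresholds are easy to read off a monotone solution of the optimality conditions. The work
lies in producing that solution.

\paragraph{The original proof}
In~\cite[Appendices A and C]{altman}, existence is imported from MDP theory. Monotonicity is
proved by backward induction on the age, first without 3G and then with it. The induction
branches on the price regime, on the best action at the maximum age, and on the best actions
at two consecutive ages.

\paragraph{The standard proof}
The recipe now common in work on the age of information (e.g.,~\cite{yao,gong,dutta}) gives a
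shorter proof. One introduces a discount factor, shows that value iteration preserves
monotonicity, passes to the limit in the iteration, and then lets the discount factor tend to
one. This rests on the theory of discounted MDPs and on a theorem that connects it to average
rewards. The simplest undiscounted theorems do not apply directly, since with 3G the model is
neither unichain nor aperiodic: using 3G at age one and idling at the maximum age creates two
absorbing states, and updating surely at a fixed age creates a cycle.

\paragraph{The present proof}
We need one induction over the ages, the intermediate value theorem, and a telescoping sum.
The chain structure plays no role, and no result about MDPs or Markov chains is invoked.

\section{Model}\label{model}

We recall the model of~\cite{altman}. In slot $t=0,1,\dots$ the user holds a message of age
$x_t\in\{1,\dots,M\}$ and picks an action $a_t$: inactive ($0$), WiFi only ($1$), or WiFi with
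3G as a fallback ($2$).

\begin{assumption}\label{iid}
\textbf{Independent contacts: } In each slot WiFi is reachable with probability $p\in(0,1)$,
independently of the past and of the current action.
\end{assumption}

\paragraph{State Dynamics}
Action $0$ brings no update, action $1$ brings one if WiFi is reachable, and action $2$ always
brings one. After an update $x_{t+1}=1$. Otherwise $x_{t+1}=\min(x_t+1,M)$.

\paragraph{Utility and Costs}
The reward $r_t$ is $U(x_t)$ minus the costs paid in slot $t$, where $U$ is any non-increasing
real function. Actions $1$ and $2$ have an activation cost $G\ge0$. In addition, an update
costs $P-B$ over WiFi and $P_{3G}-B$ over 3G. The prices $P,P_{3G}$ and the bonus $B$ are
constants, with $0\le B\le\min(P,P_{3G})$. Action $a$ therefore has update probability $q_a$
and expected cost $C_a\ge0$, where
\[
(q_0,q_1,q_2)=(0,p,1),\qquad C_0=0,\quad C_1=G+p(P-B),\quad C_2=C_1+(1-p)(P_{3G}-B).
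\]
We allow $P_{3G}=\infty$, which means that action $2$ is removed.

\paragraph{Problem Definition}
A strategy $u$ may be randomized and may depend on the whole past.

\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}
\textsc{User Problem:} Find a strategy $u$ that, for every initial age, maximizes
\[
E[r;u]=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}E[r_t].
\]
\end{minipage}}

\paragraph{Optimal Threshold Policy}
For integers $1\le s\le s_{3G}\le M+1$, the \emph{two-threshold policy} is
\begin{equation}\label{policy}
a(x)=\begin{cases}
0,& x<s,\\
1,& s\le x<s_{3G},\\
2,& x\ge s_{3G}.
\end{cases}
\end{equation}
As in~\cite{altman}, any of the three ranges may be empty. The next statement
is~\cite[Proposition~3.1]{altman}, with an explicit bound in place of $P_{3G}\to\infty$.

\begin{proposition}\label{main}
In the model above, the \textsc{User Problem} is solved by a two-threshold policy with the
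following properties.
\begin{enumerate}
\item[(i)] If $P_{3G}\le G/p+P$, then $s=s_{3G}$, so only actions $0$ and $2$ are used.
\item[(ii)] If $P_{3G}>(G+U(1)-U(M))/p+P$, and in particular if $P_{3G}=\infty$, then
$s_{3G}=M+1$, so only actions $0$ and $1$ are used.
\end{enumerate}
\end{proposition}

\section{Model Analysis}\label{analysis}

We first $(a)$ give a monotone solution of the optimality conditions, and then $(b)$ read the
thresholds off it.

\subsection{Optimality Conditions}

Suppose that ending a slot without an update causes a future loss $y$. The expected cost plus
loss of action $a$, and that of the best action, are
\[
L_a(y)=C_a+(1-q_a)y,\qquad L(y)=\min_a L_a(y).
\]
The function $L$ is continuous and non-decreasing on $\mathbb R$, and $L(0)=0$. Let
$D=(C_1+U(1)-U(M))/p\ge0$.

\begin{proposition}\label{solve}
There are real numbers $g$ and $0=h(1)\le\dots\le h(M)=h(M+1)\le D$ such that
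\begin{equation}\label{opt}
\boxed{h(x)=g-U(x)+L(h(x+1)),\qquad x=1,\dots,M.}
\end{equation}
\end{proposition}

One may think of $h(x)$ as the loss from starting at age $x$ instead of age $1$. The extra
entry $h(M+1)$ encodes the cap on the age. The next proposition is the usual verification
step.

\begin{proposition}\label{verify}
Let $g,h$ be as in Proposition~\ref{solve}. A policy that at each age $x$ takes an action
minimizing $L_a(h(x+1))$ solves the \textsc{User Problem}, and its expected average reward
converges to $g$.
\end{proposition}

Both proofs are in Appendix~\ref{proofs}.

\subsection{Optimal Policy Structure}\label{structure}

\begin{proof}[Proof of Proposition~\ref{main}]
Let $a(x)$ be the largest action that minimizes $L_a(h(x+1))$. This policy is optimal by
Proposition~\ref{verify}. For $a<b$ the function $L_b-L_a$ is non-increasing, and $h$ is
non-decreasing. So once $b$ is at least as good as $a$, it remains so at all larger ages.
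Hence $a(x)$ is non-decreasing, that is, it has the form~\eqref{policy}. Next,
\[
L_1(y)-L_0(y)=p\,(G/p+P-B-y),\qquad L_2(y)-L_1(y)=(1-p)(P_{3G}-B-y).
\]
Thus $a(x)=1$ requires $G/p+P\le B+h(x+1)<P_{3G}$, which proves (i). Likewise $a(x)=2$ requires
\[
P_{3G}\le B+h(x+1)\le B+D=(G+U(1)-U(M))/p+P,
\]
which proves (ii).
\end{proof}

\paragraph{Example}
Take $M=4$, $U(x)=4-x$, $p=1/2$, $G=1$, $P=B=0$ and $P_{3G}=3$. Then
$L(y)=\min(y,\,1+y/2,\,5/2)$, and~\eqref{opt} holds with $g=1.3$ and
$h=(0,\,1.7,\,2.8,\,3.8,\,3.8)$. The actions at ages $1,\dots,4$ are $0,1,2,2$.

\section{Discussion of Assumptions and Limitations}\label{limits}

\textbf{Two interfaces: } The number of actions is immaterial. Take any finite list of actions
with $C_0=0$, $C_a\ge0$ and $0=q_0<q_1\le q_2\le\dots\le1$, and write $p=q_1$.
Appendix~\ref{proofs} and the first half of the proof in~\S\ref{structure} apply word for word,
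so some optimal policy is non-decreasing in the age. This includes a 3G network with
imperfect coverage.

\textbf{Independent contacts and bounded age: } Both assumptions come from~\cite{altman} and
both are used. The first makes~\eqref{opt} a scalar recursion, and the second gives it a
starting point.

\textbf{Scope: } Like the original statement, Proposition~\ref{main} asserts that a structured
optimal policy exists, and not that it is unique. We do not revisit the results
of~\cite{altman} on computing the thresholds or on the publisher's bonus.

\section{Related Work}\label{related}

The model, the theorem, and the plan of proving it through monotonicity of the relative values
by backward induction on the age are due to Altman \emph{et al.}~\cite{altman}.
Equation~\eqref{opt} is their optimality condition, written for $h(x)=V(1)-V(x)$. Modina
\emph{et al.}~\cite{modina} obtain multi-threshold policies in a related model with
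location-dependent prices.

Kadota \emph{et al.}~\cite{kadota} and Tripathi and Modiano~\cite{tripathi} treat the
two-action problem with unbounded age, for linear and for non-decreasing age costs,
respectively. They postulate a threshold, compute the associated relative values, and check the
Bellman equations. Ni\~no-Mora~\cite{nino} treats a two-action model through partial
conservation laws. In contrast, we never compute the performance of a given threshold. Yao
\emph{et al.}~\cite{yao}, Gong \emph{et al.}~\cite{gong} and Dutta \emph{et al.}~\cite{dutta}
study other models with several transmission options, and reach the average criterion through
discounting. Our argument does not claim to cover those models.

The closest methods come from \emph{skip-free} MDPs, whose state moves by at most one step in
a given direction, as the age does. Wijngaard and Stidham~\cite{wijngaard} solve the optimality
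equation recursively for a trial value of the gain and search over that value; see also
Collins~\cite{collins}. Stidham and Weber~\cite{stidham} prove monotonicity of optimal service
rates without discounting. George and Harrison~\cite{george} reduce service rate control to a
scalar recursion in which the minimization over actions is absorbed into a single function, as
it is in our $L$. We borrow these ideas. The particular feature of our proof is that the search
runs over the terminal value $h(M)$ instead of the gain. The gain is then explicit, the
implicit equation at age $M$ holds identically, and the induction starts from an equality.
The verification step is textbook material~\cite[Chapter~8]{puterman}, and the monotonicity of
the largest minimizer is an elementary case of the argument of Topkis~\cite{topkis}. Both are
proved here in full.

\section{Conclusion}\label{conclusion}

In the aging control model of~\cite{altman}, the loss at one age is a non-decreasing function
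of the loss at the next. Running this relation down from the maximum age yields existence and
monotonicity together. The two thresholds, and the critical price $G/p+P$, then come from
comparing three straight lines.

\appendix
\section{Derivation of Main Results}\label{proofs}

\subsection{Proof of Proposition~\ref{solve}}

\begin{proof}
For $y\in[0,D]$ set
\[
h(M+1)=y,\qquad g=U(M)+y-L(y),
\]
and \emph{define} $h(M),\dots,h(1)$, in this order, by~\eqref{opt}. The choice of $g$ gives
$h(M)=h(M+1)$. Since $-U$ and $L$ are non-decreasing, \eqref{opt} shows for $x<M$ that
$h(x+1)\le h(x+2)$ implies $h(x)\le h(x+1)$. So, whatever $y$ is,
\[
h(1)\le\dots\le h(M)=h(M+1)=y\le D.
\]
It remains to choose $y$ so that $h(1)$, a continuous function of $y$, vanishes.
\begin{itemize}
\item At $y=0$, the display gives $h(1)\le0$.
\item At $y=D$, we have $g\ge U(M)+D-L_1(D)=U(M)+pD-C_1=U(1)$. Hence $h(x+1)\ge0$ implies
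$h(x)\ge L(h(x+1))\ge L(0)=0$, and so $h(1)\ge0$.
\end{itemize}
By the intermediate value theorem, $h(1)=0$ for some $y\in[0,D]$.
\end{proof}

\subsection{Proof of Proposition~\ref{verify}}

\begin{proof}
Fix any strategy and initial age. Condition on the past and on $x_t=x$, $a_t=a$. Since $h(1)=0$
and $h(M)=h(M+1)$, Assumption~\ref{iid} shows that $h(x_{t+1})$ has conditional mean
$(1-q_a)h(x+1)$. So $r_t-h(x_{t+1})$ has conditional mean
\[
U(x)-L_a(h(x+1))\le U(x)-L(h(x+1))=g-h(x),
\]
with equality if $a$ is a minimizer. Taking expectations and summing over $t$,
\[
\sum_{t=0}^{n-1}E[r_t]\le ng+E[h(x_n)]-h(x_0),
\]
with equality for the policy in the statement. Divide by $n$ and let $n\to\infty$. As $h$ is
bounded, every strategy has $E[r;u]\le g$, and the expected average reward of that policy
converges to $g$.
\end{proof}

\end{document}
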